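\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\DP}{\mathcal{D}\Phi}
\newcommand{\Err}{\operatorname{Err}_{\rho}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tz}{\tilde{z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Nonlinear Convex Optimization: A Relaxed Proximal Point Algorithm with the Optimal Convergence Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linearly constrained convex problems, relaxation halves the ergodic error bound of the customized proximal point algorithm (PPA). Nonlinear constraints obstruct this gain, because the proximal matrix varies and the relaxed multipliers can become negative. The best bound known to us after $N$ proximal Lagrangian subproblems is $MR\rho/N$, where $M$, $R$ and $\rho$ bound the constraint Jacobian, the initial distance and the optimal multiplier. In this paper, we construct a relaxed PPA with a constant indefinite proximal matrix and a closed-form relaxation factor. For Lipschitz Jacobians its error is at most $(1+o(1))MR\rho/(2N)$, uniformly in the dimension. No deterministic method has a smaller leading constant. We also give a prediction correction (PC) method with error at most $MR\rho/(\sqrt2N)$ for every $N$, regardless of the curvature of the constraints.
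\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Many methods for constrained convex programming derive from the proximal point algorithm (PPA) \cite{Mar,Roc}. For the problem $\min\{f(x)\mid Ax\le b,\ x\in\X\}$, the relaxed customized PPA \cite{HY,HYZ} updates $w=(x,\lambda)$ by
\begin{equation}\label{lin}
\left\{\begin{aligned}
\tx^k&=\arg\min\{f(x)+(\lambda^k)^TAx+\tfrac r2\norm{x-x^k}^2\mid x\in\X\},\\
\tl^k&=[\lambda^k+\tfrac1s(A(2\tx^k-x^k)-b)]_+,\\
w^{k+1}&=w^k-\gamma(w^k-\tw^k),
\end{aligned}\right.
\end{equation}
where $rs>\norm A^2$. The case $\gamma=1$ is the method of Chambolle and Pock \cite{CP11}. The ergodic gap bound after $N$ iterations is proportional to $1/(2\gamma N)$ \cite{CP16}, so raising $\gamma$ from $1$ to $2$ halves it.

We study whether the same gain is available for
\begin{equation}\label{P}
\min\{f(x)\mid \phi_i(x)\le0,\ i=1,\dots,m,\ x\in\X\}.
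\end{equation}
Here $f,\phi_i:\R^n\to\R$ are convex, the $\phi_i$ are continuously differentiable, and $\X$ is nonempty, closed and convex. Let $\Phi=(\phi_1,\dots,\phi_m)^T$, with Jacobian $\DP$. We assume that $\Lag(x,\lambda)=f(x)+\lambda^T\Phi(x)$ has a saddle point $w^*=(x^*,\lambda^*)$ on $\Omega=\X\times\R^m_+$. The cost of a method is the number $N$ of subproblems
\begin{equation}\label{oracle}
\min\{\Lag(x,\lambda)+\tfrac r2\norm{x-y}^2\mid x\in\X\},\qquad \lambda\ge0,\ r>0,\ y\in\R^n,
\end{equation}
that it solves. The error of a point $x\in\X$ is
\[
\Err(x)=f(x)-f(x^*)+\rho\norm{\Phi(x)_+}.
\]
This is nonnegative for $\rho\ge\norm{\lambda^*}$. For $\rho\ge2\norm{\lambda^*}$ it bounds both $|f(x)-f(x^*)|$ and $\frac\rho2\norm{\Phi(x)_+}$.

Wang and Gong \cite{WG} extended \eqref{lin} to \eqref{P} with proximal matrices $\Sigma_k$ that contain $\DP(\tx^k)$. Their main theorem bounds the ergodic gap by
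\begin{equation}\label{WG}
\frac{1}{2\gamma N}\norm{w-w^0}^2_{\Sigma_0},\qquad \gamma\in(0,2),
\end{equation}
provided that $\DP$ is bounded and Lipschitz and $\Sigma_0\succeq\Sigma_1\succeq\cdots$. (Their iteration count is $t=N-1$.) Two difficulties remain. The parameters exhibited in \cite{WG} to secure this ordering make $\Sigma_0$ grow linearly in $N$, and then \eqref{WG} does not tend to zero. Also, for $\gamma>1$ the multiplier $\lambda^k$ can have negative entries, so the next subproblem need not be convex. A scaled variant of the prediction correction (PC) method of \cite{WG} appears in \cite{Wang}.

Without relaxation, the rate $O(1/N)$ with fixed parameters is known. Yu and Neely \cite{YN} obtained it with subproblems \eqref{oracle}. Hamedani and Aybat \cite[Theorem 2.2 and Remark 2.5]{HA} proved the gap bound $(r\norm{x-x^0}^2+s\norm{\lambda-\lambda^0}^2)/(2N)$ when $\Phi$ is $M$-Lipschitz and $rs\ge M^2$. For $\norm{x^0-x^*}\le R$, this gives
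\begin{equation}\label{known}
\Err\le MR\rho/N,
\end{equation}
which is the smallest constant we know for \eqref{P}. Chang, Deng and Yang \cite{CDY} recently obtained the order $O(1/N)$ with adaptive steps and no line search. Faster rates hold for augmented Lagrangian subproblems \cite{He}, which are not of the form \eqref{oracle}. For bilinear coupling, larger steps are analyzed in \cite{BUG,Up}, and an explicit rule for relaxation factors near two in linear programming is given in \cite{KLL}.

This paper proves the following results.
\begin{itemize}
\item A modified relaxed PPA satisfies a bound of the form \eqref{WG}, up to a factor $1+o(1)$, with parameters independent of $N$. It covers every $\gamma\in[1,2]$, including $\gamma=2$, and needs no Lipschitz condition on $\DP$ (Theorem~\ref{main}).
\item For Lipschitz Jacobians it improves \eqref{known} to $(1+o(1))MR\rho/(2N)$, with an explicit dimension-free remainder (Theorem~\ref{opt}). The constant $1/2$ is optimal (Corollary~\ref{cor}).
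\item A PC method improves \eqref{known} to $MR\rho/(\sqrt2N)$ for every $N$, with no dependence on curvature (Theorem~\ref{pc}).
\end{itemize}

Section~\ref{sec2} collects the basic inequalities. Sections~\ref{sec3} and~\ref{sec4} treat the relaxed PPA and the PC method. Section~\ref{sec5} gives the lower bound, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Vector norms are Euclidean and matrix norms are spectral. Inequalities between vectors are componentwise, as are $y_+=\max\{y,0\}$, $y_-=\max\{-y,0\}$ and $|y|$. By convexity,
\[
\Theta(x,y):=\Phi(x)-\Phi(y)-\DP(y)(x-y)\ge0 .
\]

\subsection{Optimal Condition and Gap Function}

For a differentiable convex function $g$, a point $x^+\in\X$ minimizes $f+g$ over $\X$ if and only if
\begin{equation}\label{oc}
f(x)-f(x^+)+(x-x^+)^T\nabla g(x^+)\ge0,\quad\forall\,x\in\X;
\end{equation}
see, e.g., \cite[Lemma 1]{WG}. For $w,w'\in\Omega$ define
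\[
G(w',w)=\Lag(x',\lambda)-\Lag(x,\lambda').
\]
This function is convex in $w'$, and $G(w',w^*)\ge0$. A point $w'$ is a saddle point exactly when $G(w',w)\le0$ for all $w\in\Omega$. With $\Gamma(w)=(\DP(x)^T\lambda,-\Phi(x))$, the gap bounded by \eqref{WG} is
\[
f(x')-f(x)+(w'-w)^T\Gamma(w)=G(w',w)-\lambda^T\Theta(x',x)\le G(w',w).
\]
Hence our bounds on $G$ also apply to the gap used in \cite{WG}.

\subsection{A Partially Linearized Subproblem}

A multiplier with negative entries contributes a concave term to the Lagrangian. We linearize that term, as in difference-of-convex programming \cite{DC}, and keep track of the error.

\begin{lemma}\label{sub}
Let $a,b\in\R^m_+$, $x',y\in\R^n$, $r>0$, and
\[
x^+=\arg\min\{\Lag(x,a)-b^T\DP(x')x+\tfrac r2\norm{x-y}^2\mid x\in\X\}.
\]
Then, for all $x\in\X$,
\[
f(x^+)-f(x)+(a-b)^T[\Phi(x^+)-\Phi(x)]\le r(x-x^+)^T(x^+-y)-a^T\Theta(x,x^+)+b^T\Theta(x,x').
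\]
\end{lemma}
\begin{proof}
By \eqref{oc},
\[
f(x^+)-f(x)\le a^T\DP(x^+)(x-x^+)-b^T\DP(x')(x-x^+)+r(x-x^+)^T(x^+-y).
\]
Substitute
\begin{align*}
\DP(x^+)(x-x^+)&=\Phi(x)-\Phi(x^+)-\Theta(x,x^+),\\
\DP(x')(x-x^+)&=\Phi(x)-\Phi(x^+)-\Theta(x,x')+\Theta(x^+,x'),
\end{align*}
and discard the term $-b^T\Theta(x^+,x')\le0$.
\end{proof}

\begin{remark}
The problem in Lemma~\ref{sub} is \eqref{oracle} with multiplier $a$ and center $y+\DP(x')^Tb/r$.
\end{remark}

\section{Relaxed Proximal Point Algorithm}\label{sec3}

\subsection{From a Varying Matrix to a Constant Matrix}

We add a variable $v\in\R^m$ that tracks the constraint values. For $z=(x,v,\lambda)$ put
\[
\Sigma=\begin{pmatrix}rI_n&0&0\\0&0&-I_m\\0&-I_m&sI_m\end{pmatrix},\qquad
q(z)=z^T\Sigma z=r\norm x^2-2\lambda^Tv+s\norm\lambda^2 .
\]
The matrix $\Sigma$ is indefinite, but it contains no Jacobian. For $rs$ large enough, $q$ is nonnegative on differences of points that satisfy $v=\Phi(x)$. We choose the relaxation factor so that the iterates stay close to this set.

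Fix $r,s>0$, $\delta\in(0,1)$ and $\gamma\in[1,2]$, and let $c=4/(\delta s)$. Start from $x^0\in\R^n$ and $\lambda^0\ge0$, with $v^0=\Phi(x^0)$ and $\tx^{-1}=x^0$.

\medskip\noindent\textbf{Algorithm 1 (Relaxed PPA).} For $k=0,1,\dots$, compute $\tz^k=(\tx^k,\tv^k,\tl^k)$ by
\begin{equation}\label{pred}
\left\{\begin{aligned}
\tx^k&=\arg\min\{\Lag(x,\lambda^k_+)-(\lambda^k_-)^T\DP(\tx^{k-1})x+\tfrac r2\norm{x-x^k}^2\mid x\in\X\},\\
\tv^k&=\Phi(\tx^k),\\
\tl^k&=[\lambda^k+\tfrac1s(2\tv^k-v^k)]_+ .
\end{aligned}\right.
\end{equation}
Then evaluate
\begin{align*}
\varepsilon_k&=\norm{v^k-\Phi(x^k)},&
J_k&=\norm{\Phi(2\tx^k-x^k)-2\Phi(\tx^k)+\Phi(x^k)},\\
H_k&=q(z^k-\tz^k)+c\varepsilon_k^2,&
H_k^+&=q(z^k-\tz^k)+c(\varepsilon_k+J_k)^2,
\end{align*}
and, with the convention $0/0=1$, take the relaxed step
\begin{equation}\label{relax}
\gamma_k=\min\Big\{\gamma,\ 1+\frac{H_k}{H_k^+}\Big\},\qquad z^{k+1}=z^k-\gamma_k(z^k-\tz^k).
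\end{equation}

\begin{remark}
An iteration uses one subproblem \eqref{oracle}, one product with a transposed Jacobian, and three values of $\Phi$. If $\Phi$ is affine, then $\varepsilon_k=J_k=0$ and $\gamma_k=\gamma$, and Algorithm~1 is \eqref{lin}.
\end{remark}

\subsection{Convergence Analysis for the Relaxed PPA}

Let $\mathcal B$ be the closed ball with center $x^*$ and radius $13d$, where
\[
d^2=\frac4\delta\Big(\norm{x^0-x^*}^2+\frac sr\norm{\lambda^0-\lambda^*}^2\Big).
\]
Throughout Section~\ref{sec3} we require that, for some convex set $\mathfrak X\supseteq\mathcal B$,
\begin{equation}\label{cond}
\norm{\DP(x)}\le M\quad\forall\,x\in\mathfrak X,\qquad M^2\le(1-\delta)rs .
\end{equation}
Every problem \eqref{P} admits such parameters. Indeed, for $r=s$ the ball $\mathcal B$ does not depend on $r$, so \eqref{cond} holds with $\mathfrak X=\mathcal B$ once $r$ is large. If $\DP$ is bounded, we may take $\mathfrak X=\R^n$.

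To each $w=(x,\lambda)\in\Omega$ we associate $z=(x,\Phi(x),\lambda)$ and the energy
\[
E_k(w)=q(z^k-z)+c\varepsilon_k^2+4(\lambda_-^k)^T\Theta(x,\tx^{k-1}).
\]
In particular, $E_0(w)=q(z^0-z)$. We write $p^k=\tx^k-x^k$.

\begin{lemma}\label{coer}
If $w\in\Omega$ and $x^k,x\in\mathfrak X$, then
\[
q(z^k-z)+c\varepsilon_k^2\ge\frac{\delta r}2\norm{x^k-x}^2+\frac c2\varepsilon_k^2+s\Big\lVert\lambda^k-\lambda-\frac{v^k-\Phi(x)}s\Big\rVert^2 .
\]
Consequently $E_k(w)\ge0$. If $x^k,\tx^k\in\mathfrak X$, then $\gamma_k\in[1,\gamma]$ and
\begin{equation}\label{Hlow}
H_k\ge\frac{\delta r}2\norm{p^k}^2+\frac c2\varepsilon_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha=\norm{x^k-x}$ and $e=v^k-\Phi(x)$. Completing the square gives
\[
q(z^k-z)=r\alpha^2-\norm e^2/s+s\norm{\lambda^k-\lambda-e/s}^2 .
\]
By \eqref{cond} and Young's inequality,
\[
\norm e^2\le(M\alpha+\varepsilon_k)^2
\le\Big(M^2+\frac{\delta rs}2\Big)\alpha^2+\Big(1+\frac{2M^2}{\delta rs}\Big)\varepsilon_k^2
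\le\Big(1-\frac\delta2\Big)rs\,\alpha^2+\frac2\delta\varepsilon_k^2 .
\]
Since $2/(\delta s)=c/2$, the first inequality follows. The choice $w=\tw^k$ gives \eqref{Hlow}. Hence $0\le H_k\le H_k^+$ and $\gamma_k\in[1,\gamma]$.
\end{proof}

\begin{lemma}\label{step}
If $x^k,\tx^k\in\mathfrak X$, then
\begin{equation}\label{key}
2\gamma_kG(\tw^k,w)+(2-\gamma_k)H_k\le E_k(w)-E_{k+1}(w),\quad\forall\,w\in\Omega .
\end{equation}
\end{lemma}
\begin{proof}
Write
\[
G(\tw^k,w)=\big[f(\tx^k)-f(x)+(\lambda^k)^T(\tv^k-\Phi(x))\big]-(\Phi(x)-\tv^k)^T(\tl^k-\lambda^k)+(\lambda-\tl^k)^T\tv^k .
\]
Lemma~\ref{sub} with $a=\lambda^k_+$ and $b=\lambda^k_-$ bounds the bracket. The projection in \eqref{pred} gives
\[
(\lambda-\tl^k)^T\tv^k\le(\lambda-\tl^k)^T[s(\tl^k-\lambda^k)-(\tv^k-v^k)].
\]
Together these yield
\begin{equation}\label{vi}
G(\tw^k,w)\le(z-\tz^k)^T\Sigma(\tz^k-z^k)-(\lambda^k_+)^T\Theta(x,\tx^k)+(\lambda^k_-)^T\Theta(x,\tx^{k-1}).
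\end{equation}
Put $\theta=\gamma_k-1\in[0,1]$, so that $z^{k+1}=(1+\theta)\tz^k-\theta z^k$. Expanding the quadratic form, which needs only the symmetry of $\Sigma$, we get
\begin{equation}\label{three}
2\gamma_k(z-\tz^k)^T\Sigma(\tz^k-z^k)=q(z^k-z)-q(z^{k+1}-z)-(1-\theta^2)q(z^k-\tz^k).
\end{equation}

Next we treat the linearization errors. Since $\tl^k\ge0$, we have $\lambda^{k+1}_-\le\theta\lambda^k_+$. Since also $2\theta\le\gamma_k\le2$,
\begin{equation}\label{neg}
2\gamma_k\lambda^k_+\ge4\lambda^{k+1}_-,\qquad 2\gamma_k\lambda^k_-\le4\lambda^k_- .
\end{equation}
Thus the error caused by a negative multiplier is covered by the convexity gained one step earlier. Multiplying \eqref{vi} by $2\gamma_k$ and using \eqref{three}, \eqref{neg} and $\Theta\ge0$, we obtain
\begin{equation}\label{almost}
2\gamma_kG(\tw^k,w)\le E_k(w)-E_{k+1}(w)-\big[(1-\theta^2)q(z^k-\tz^k)+c\varepsilon_k^2-c\varepsilon_{k+1}^2\big].
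\end{equation}

It remains to estimate $\varepsilon_{k+1}$. For $\tau\ge0$ let
\[
j(\tau)=\Phi(\tx^k+\tau p^k)-(1+\tau)\Phi(\tx^k)+\tau\Phi(x^k).
\]
Because $(1+\tau)\tx^k=(\tx^k+\tau p^k)+\tau x^k$, convexity gives $j(\tau)\ge0$. Each component of $j$ is convex and vanishes at $0$. Hence $0\le j(\theta)\le\theta j(1)$, and $\norm{j(\theta)}\le\theta J_k$. From
\[
\Phi(x^{k+1})-v^{k+1}=j(\theta)+\theta(v^k-\Phi(x^k))
\]
we conclude that $\varepsilon_{k+1}\le\theta(\varepsilon_k+J_k)$. The bracket in \eqref{almost} is therefore at least $H_k-\theta^2H_k^+$. By \eqref{relax}, $\theta H_k^+\le H_k$, so the bracket is at least $(1-\theta)H_k=(2-\gamma_k)H_k$.
\end{proof}

\begin{theorem}[Sequence contraction]\label{contr}
Under \eqref{cond}, the points $x^k$, $\tx^k$ and $2\tx^k-x^k$ lie in $\mathcal B$ for all $k$, and
\begin{equation}\label{fejer}
0\le E_{k+1}(w^*)\le E_k(w^*)-(2-\gamma_k)H_k .
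\end{equation}
If $\gamma<2$, then $w^k$ and $\tw^k$ converge to the same saddle point.
\end{theorem}
\begin{proof}
We show by induction that $x^k,\tx^{k-1}\in\mathcal B$ and $E_k(w^*)\le\delta rd^2/2$. For $k=0$, clearly $x^0\in\mathcal B$, and \eqref{cond} gives
\[
E_0(w^*)\le2r\norm{x^0-x^*}^2+2s\norm{\lambda^0-\lambda^*}^2=\delta rd^2/2 .
\]
Assume the claim for $k$. Lemma~\ref{coer} gives $\norm{x^k-x^*}\le d$, $\varepsilon_k\le\frac12d\sqrt{rs}$, and
\begin{equation}\label{lb}
\norm{\lambda^k-\lambda^*}\le d\sqrt{r/s}+(Md+\varepsilon_k)/s\le\tfrac52d\sqrt{r/s}.
\end{equation}
Add condition \eqref{oc} for $\tx^k$ at $x=x^*$ to condition \eqref{oc} for the minimizer $x^*$ of $\Lag(\cdot,\lambda^*)$ at $x=\tx^k$. Since the gradient of $(\lambda^k_+)^T\Phi$ is monotone, we get
\[
r\norm{\tx^k-x^*}^2\le(x^*-\tx^k)^T\big[\DP(x^*)^T(\lambda^k_+-\lambda^*)-\DP(\tx^{k-1})^T\lambda^k_-+r(x^*-x^k)\big].
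\]
Both $\norm{\lambda^k_+-\lambda^*}$ and $\norm{\lambda^k_-}$ are at most $\norm{\lambda^k-\lambda^*}$. Hence
\[
\norm{\tx^k-x^*}\le d+\frac{2M}r\norm{\lambda^k-\lambda^*}\le6d,\qquad\norm{2\tx^k-x^k-x^*}\le13d .
\]
Now Lemma~\ref{coer} gives $\gamma_k\in[1,2]$. So $x^{k+1}$ lies between $\tx^k$ and $2\tx^k-x^k$, and belongs to $\mathcal B$. Lemmas~\ref{coer} and~\ref{step} with $w=w^*$ give \eqref{fejer}, which completes the induction.

Let $\gamma<2$. Then $\sum_kH_k<\infty$. Lemma~\ref{coer} with $w=\tw^k$ shows that $\varepsilon_k\to0$ and $z^k-\tz^k\to0$. In particular $\lambda^k_-\to0$. By \eqref{lb}, the sequence $w^k$ has a cluster point $w^\infty$, and $w^\infty\in\Omega$ with $x^\infty\in\mathcal B$. Passing to the limit in \eqref{vi} gives $G(w^\infty,w)\le0$ on $\Omega$, so $w^\infty$ is a saddle point. By \eqref{key}, $E_k(w^\infty)$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. Lemma~\ref{coer} then gives $w^k\to w^\infty$.
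\end{proof}

The next lemma shows that the relaxation factor can be far from its target only on long steps. Let
\[
\omega(\eta)=\max\{\norm{\DP(x')-\DP(x'')}\mid x',x''\in\mathcal B,\ \norm{x'-x''}\le\eta\}.
\]
Since $\mathcal B$ is compact, $\omega(\eta)\to0$ as $\eta\to0$.

\begin{lemma}\label{fac}
If $\gamma_k<\gamma$, then $\displaystyle 2-\gamma_k\le\frac{4\,\omega(\norm{p^k})}{\delta\sqrt{rs}}$.
\end{lemma}
\begin{proof}
In this case $\gamma_k=1+H_k/H_k^+<2$, so $J_k>0$ and $p^k\ne0$. By \eqref{Hlow},
\[
H_k^+=H_k+c(2\varepsilon_kJ_k+J_k^2)\ge\frac{\delta r}2\norm{p^k}^2+\frac c2(\varepsilon_k+J_k)^2\ge\sqrt{c\delta r}\,\norm{p^k}(\varepsilon_k+J_k).
\]
Therefore
\[
2-\gamma_k=\frac{H_k^+-H_k}{H_k^+}\le\frac{2cJ_k(\varepsilon_k+J_k)}{H_k^+}\le\frac{4J_k}{\delta\sqrt{rs}\,\norm{p^k}}.
\]
Finally,
\[
J_k=\Big\lVert\int_0^1[\DP(\tx^k+\tau p^k)-\DP(x^k+\tau p^k)]p^k\,\mathrm d\tau\Big\rVert\le\omega(\norm{p^k})\norm{p^k}.\qedhere
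\]
\end{proof}

\begin{theorem}[Convergence rate]\label{main}
Let \eqref{cond} hold and $\gamma\in[1,2]$. For $N\ge1$ define
\[
S_N=\sum_{k=0}^{N-1}\gamma_k,\qquad \bar w_N=(\bar x_N,\bar\lambda_N)=\frac1{S_N}\sum_{k=0}^{N-1}\gamma_k\tw^k .
\]
Then $S_N\ge N$, $\bar w_N\in\Omega$, and for all $w\in\Omega$ with $x\in\mathfrak X$,
\begin{equation}\label{rate}
G(\bar w_N,w)\le\frac{r\norm{x-x^0}^2-2(\lambda-\lambda^0)^T[\Phi(x)-\Phi(x^0)]+s\norm{\lambda-\lambda^0}^2}{2S_N}.
\end{equation}
Moreover, $S_N/N\to\gamma$. More precisely, for every $\eta>0$,
\begin{equation}\label{def1}
0\le\gamma N-S_N\le\frac{4N\omega(\eta)}{\delta\sqrt{rs}}+\frac{2E_0(w^*)}{\delta r\eta^2}.
\end{equation}
If $\DP$ is $L$-Lipschitz on $\mathcal B$ and $K=32L^2E_0(w^*)/(\delta^3r^2s)$, then
\begin{equation}\label{def2}
\gamma N-S_N\le K^{1/3}N^{2/3},\qquad\text{and}\qquad\gamma N-S_N\le\frac K{(2-\gamma)^2}\quad\text{if }\gamma<2 .
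\end{equation}
\end{theorem}
\begin{proof}
Sum \eqref{key} over $k<N$. Since $H_k\ge0$ and $E_N(w)\ge0$,
\begin{equation}\label{sum}
2\sum_{k=0}^{N-1}\gamma_kG(\tw^k,w)\le E_0(w).
\end{equation}
Convexity of $G(\cdot,w)$ gives \eqref{rate}. By \eqref{fejer} and \eqref{Hlow},
\begin{equation}\label{budget}
\sum_{k=0}^\infty(2-\gamma_k)\norm{p^k}^2\le\frac{2E_0(w^*)}{\delta r}.
\end{equation}
Let $I=\{k<N\mid\gamma_k<\gamma\}$, so that $\gamma N-S_N\le\sum_{k\in I}(2-\gamma_k)$. Bound the terms with $\norm{p^k}\le\eta$ by Lemma~\ref{fac}, and the other terms by \eqref{budget}. This proves \eqref{def1}. Dividing by $N$ and letting first $N\to\infty$ and then $\eta\to0$ gives $S_N/N\to\gamma$.

If $\omega(\eta)\le L\eta$, then Lemma~\ref{fac} and \eqref{budget} give
\[
\sum_{k\in I}(2-\gamma_k)^3\le\frac{16L^2}{\delta^2rs}\sum_{k\in I}(2-\gamma_k)\norm{p^k}^2\le K .
\]
H\"older's inequality yields the first bound in \eqref{def2}. The second follows from $2-\gamma_k>2-\gamma$ on $I$.
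\end{proof}

\begin{remark}
The numerator in \eqref{rate} is $\norm{w-w^0}^2$ in the norm of the proximal matrix of \cite{WG}, with the Jacobian replaced by its mean over the segment $[x^0,x]$. For Lipschitz Jacobians and $1\le\gamma<2$, Theorem~\ref{main} thus gives \eqref{WG} with fixed $r$ and $s$, at the cost of a bounded number of iterations. For $\gamma=2$ the denominator is $(4-o(1))N$.
\end{remark}

\subsection{Regularization Parameter Selection}

Estimating the cross term in \eqref{rate} by the Cauchy--Schwarz inequality would lose the factor two that relaxation has gained. A suitable initial multiplier avoids this loss.

\begin{theorem}\label{opt}
Let \eqref{cond} hold and $\lambda^0=\Phi(x^0)_+/s$. Then, for all $\rho>0$ and $N\ge1$,
\begin{equation}\label{err}
\Err(\bar x_N)\le\frac{r\norm{x^0-x^*}^2+s\rho^2}{2S_N}.
\end{equation}
In particular, let $M,R,\rho>0$ and $L\ge0$, and suppose that
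\begin{equation}\label{class}
\norm{\DP}\le M\text{ and }\DP\text{ is $L$-Lipschitz on }\R^n,\qquad\norm{x^0-x^*}\le R,\qquad\norm{\lambda^*}\le\rho .
\end{equation}
For $N>8L^2R^2/M^2$, choose $\gamma=2$, $\delta\in(0,1)$, $r$ and $s$ with
\[
\delta\ge\Big(\frac{8L^2R^2}{M^2N}\Big)^{1/6},\qquad r=\frac{M\rho}{R\sqrt{1-\delta}},\qquad s=\frac{MR}{\rho\sqrt{1-\delta}}.
\]
Then
\begin{equation}\label{half}
\Err(\bar x_N)\le\frac{MR\rho}{2N(1-\delta)^{3/2}}.
\end{equation}
\end{theorem}
\begin{proof}
Put $v^*=\Phi(x^*)\le0$ and $R_0=\norm{x^0-x^*}$. For $\lambda\ge0$, the identities $s\lambda^0=v^0_+$ and $(\lambda^0)^Tv^0=s\norm{\lambda^0}^2$ give
\begin{equation}\label{init}
\begin{aligned}
E_0(x^*,\lambda)&=rR_0^2+s\norm\lambda^2-2\lambda^Tv^*-2\lambda^Tv^0_-+2(\lambda^0)^Tv^*-s\norm{\lambda^0}^2\\
&\le rR_0^2+s\norm\lambda^2-2\lambda^Tv^* .
\end{aligned}
\end{equation}
The last term comes from constraints that are inactive at $x^*$. To absorb it, let $y^k=\frac1s\sum_{j<k}\gamma_j\tv^j$. By \eqref{pred} and \eqref{relax},
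\[
\tl^k-\frac{\tv^k}s\ge\lambda^k-\frac{v^k}s+\frac{\tv^k}s,\qquad
\lambda^{k+1}-\frac{v^{k+1}}s\ge\lambda^k-\frac{v^k}s+\frac{\gamma_k\tv^k}s .
\]
Since $\lambda^0-v^0/s\ge0$, it follows that $\lambda^k-v^k/s\ge y^k$ and $\tl^k\ge y^k+2\tv^k/s$. If $y^N_i>0$, let $k<N$ be the last index with $\tv^k_i>0$. Then $y^N_i\le y^{k+1}_i\le\tl^k_i$, because $\gamma_k\le2$. As all $\gamma_k\ge1$ and $\tl^k\ge0$, we obtain
\begin{equation}\label{dom}
y^N_+\le\sum_{k<N}\gamma_k\tl^k .
\end{equation}
Take $\lambda=y^N_+$ and $x=x^*$ in \eqref{sum}. With \eqref{init} and the convexity of $f$, this gives
\[
2S_N[f(\bar x_N)-f(x^*)]+2s\norm\lambda^2-2\sum_{k<N}\gamma_k(\tl^k)^Tv^*\le rR_0^2+s\norm\lambda^2-2\lambda^Tv^* .
\]
By \eqref{dom} and $v^*\le0$, we get $2S_N[f(\bar x_N)-f(x^*)]+s\norm\lambda^2\le rR_0^2$. Convexity of $\Phi$ gives $S_N\Phi(\bar x_N)\le sy^N$, and hence
\[
2S_N\rho\norm{\Phi(\bar x_N)_+}\le2s\rho\norm\lambda\le s\rho^2+s\norm\lambda^2 .
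\]
Adding the last two estimates proves \eqref{err}.

The stated parameters satisfy \eqref{cond}, and $rR^2=s\rho^2=MR\rho/\sqrt{1-\delta}$. Since $(\lambda^*)^Tv^*=0$, inequality \eqref{init} gives $E_0(w^*)\le2rR^2$. Therefore
\[
K\le\frac{64L^2R^2}{\delta^3M^2}\le8\delta^3N .
\]
By \eqref{def2}, $S_N\ge2N(1-\delta)$, and \eqref{half} follows from \eqref{err}.
\end{proof}

\begin{remark}
The constant $L$ is used only to tune $\delta$. For fixed $\delta$, estimates \eqref{def1} and \eqref{err} give the leading term $MR\rho/(2N\sqrt{1-\delta})$ with parameters that depend on neither $N$ nor $L$. This holds uniformly when the Lipschitz condition in \eqref{class} is replaced by any common modulus of continuity.
\end{remark}

\section{Prediction Correction Method}\label{sec4}

The bound \eqref{half} is useful only when $N$ is large compared with $(LR/M)^2$. We now improve \eqref{known} for every $N$. For bilinear problems, Banert, Upadhyaya and Giselsson \cite{BUG} showed that the admissible product of step sizes doubles as the extrapolation parameter decreases to $1/2$. We carry this gain over to nonlinear inequalities. The multiplier is predicted by a projection and corrected by a reflection, which makes the errors in Lemma~\ref{sub} telescope.

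A constraint is ignored until it is first violated. Let $D_k$ be the diagonal matrix whose $i$-th diagonal entry is $1$ if $\phi_i(x^j)>0$ for some $j\le k$, and $0$ otherwise. Put $u^k=D_k\Phi(x^k)$. Start from $x^0\in\X$, $\lambda^{-1}=\lambda^0=0$ and $\tl^0=u^0/(2s)$.

\medskip\noindent\textbf{Algorithm 2 (PC method).} For $k=0,1,\dots$, the prediction step is
\[
\left\{\begin{aligned}
x^{k+1}&=\arg\min\{\Lag(x,\tl^k+\tfrac12\lambda^k)-\tfrac12(\lambda^{k-1})^T\DP(x^k)x+\tfrac r2\norm{x-x^k}^2\mid x\in\X\},\\
y^{k+1}&=\lambda^k+\tfrac1su^{k+1},\qquad\tl^{k+1}=y^{k+1}_+,
\end{aligned}\right.
\]
and the correction step is
\[
\lambda^{k+1}=2\tl^{k+1}-y^{k+1}=|y^{k+1}| .
\]

\subsection{Convergence Analysis for the PC Method}

\begin{theorem}\label{pc}
Let $\Phi$ be $M$-Lipschitz on $\X$ and $2rs\ge M^2$. For $N\ge1$ define $\bar w_N$ by
\[
\bar x_N=\frac1N\sum_{k=1}^Nx^k,\qquad\bar\lambda_N=\frac1N\Big(\sum_{k=0}^{N-1}\tl^k+\frac12\tl^N\Big).
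\]
Then $\bar w_N\in\Omega$ and
\begin{equation}\label{pcrate}
G(\bar w_N,w)\le\frac{r\norm{x-x^0}^2+s\norm\lambda^2}{2N},\quad\forall\,w\in\Omega .
\end{equation}
If $\norm{x^0-x^*}\le R$, $r=M\rho/(\sqrt2R)$ and $s=MR/(\sqrt2\rho)$, then $\Err(\bar x_N)\le MR\rho/(\sqrt2N)$.
\end{theorem}
\begin{proof}
By the correction step and the initialization, the net multiplier in the $k$-th subproblem is
\begin{equation}\label{nu}
\nu^k:=\tl^k+\tfrac12(\lambda^k-\lambda^{k-1})=\lambda^k+\tfrac1{2s}u^k .
\end{equation}
The vectors $\lambda^k$, $\tl^k$ and $\nu^k$ vanish in every coordinate where $D_k$ does. Hence $(\nu^k)^T\Phi(x^{k+1})=(\nu^k)^Tu^{k+1}$. We also have $\Phi(x^k)\le u^k$ and
\begin{equation}\label{du}
\norm{u^{k+1}-u^k}\le\norm{\Phi(x^{k+1})-\Phi(x^k)}\le M\norm{x^{k+1}-x^k}.
\end{equation}
Indeed, in a coordinate where $D_k$ and $D_{k+1}$ differ, $\phi_i(x^k)\le0=u_i^k<u_i^{k+1}=\phi_i(x^{k+1})$. The other coordinates are immediate.

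Lemma~\ref{sub} and $\tl^k\ge0$ give
\begin{align*}
f(x^{k+1})-f(x)+(\nu^k)^T[u^{k+1}-\Phi(x)]\le{}&\frac r2\big(\norm{x^k-x}^2-\norm{x^{k+1}-x}^2-\norm{x^{k+1}-x^k}^2\big)\\
&+\frac12(\lambda^{k-1})^T\Theta(x,x^k)-\frac12(\lambda^k)^T\Theta(x,x^{k+1}).
\end{align*}
From the second expression in \eqref{nu}, direct expansion gives
\[
(\lambda-\nu^k)^Tu^{k+1}=\frac s2\big(\norm{\lambda^k-\lambda}^2-\norm{y^{k+1}-\lambda}^2\big)+\frac1{4s}\big(\norm{u^{k+1}}^2-\norm{u^k}^2+\norm{u^{k+1}-u^k}^2\big).
\]
Add these relations and sum over $k<N$. By \eqref{du} and $2rs\ge M^2$, the squared increments of $u^k$ are absorbed by those of $x^k$. Since $\lambda\ge0$, we have $\norm{\lambda^k-\lambda}\le\norm{y^k-\lambda}$ for $k\ge1$. The terms containing $\Theta$ telescope to a nonpositive number. With $C=\frac r2\norm{x-x^0}^2+\frac s2\norm\lambda^2$, convexity then gives
\[
N[\Lag(\bar x_N,\lambda)-f(x)]-\sum_{k<N}(\nu^k)^T\Phi(x)\le C-\frac r2\norm{x^N-x}^2-\frac s2\norm{y^N-\lambda}^2+\frac{\norm{u^N}^2}{4s}.
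\]
By the first expression in \eqref{nu}, $\sum_{k<N}\nu^k=N\bar\lambda_N+\frac12(\lambda^{N-1}-\tl^N)$. Put $u=D_N\Phi(x)$. Then
\[
\frac r2\norm{x^N-x}^2\ge\frac{\norm{u^N-u}^2}{4s},\qquad\norm{y^N-\lambda}\ge\norm{y^N_-}.
\]
Consequently,
\begin{align*}
NG(\bar w_N,w)&\le C+\frac12\Big(\lambda^{N-1}+\frac{u^N}s-\tl^N\Big)^Tu-\frac{\norm u^2}{4s}-\frac s2\norm{y^N_-}^2\\
&=C-\frac{\norm{u+sy^N_-}^2}{4s}-\frac s4\norm{y^N_-}^2\le C .
\end{align*}
This is \eqref{pcrate}. For the last assertion, take $x=x^*$, use $\Lag(x^*,\bar\lambda_N)\le f(x^*)$, and maximize over $\lambda\ge0$ with $\norm\lambda\le\rho$.
\end{proof}

\section{Optimality of the Constant}\label{sec5}

Consider any deterministic method that knows $M,R,\rho,\X$ and $\Phi$ completely. It learns about $f$ from $N$ adaptively chosen subproblems \eqref{oracle}, each of which returns the minimizer and the value of $f$ there. It then outputs a point $\hat x$. Both of our algorithms are of this type.

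The proof below adapts the classical chain and resisting oracle argument for linear equations \cite{Nem}; see also \cite{OX} for bilinear problems and \cite{WS} for proximal oracles. We include it because the constant matters here. Writing an equation as two inequalities would multiply $M$ by $\sqrt2$, so we keep the hidden directions almost nonnegative instead.

\begin{theorem}\label{low}
Let $M,R,\rho>0$, $\tau\in(0,1)$, $m\ge24(N+1)^2/\tau^2$ and $n=2m$. Write $x=(\xi,\zeta)\in\R^m\times\R^m$, and take $\X=\R^n$, $x^0=0$ and $\Phi(x)=M\xi$. For every method as above there is a convex $f:\R^n\to\R$ such that \eqref{P} has a saddle point with $\norm{x^*}=R$ and $\lambda^*=0$, and
\[
\Err(\hat x)\ge(1-\tau)\frac{MR\rho}{2(N+1)}.
\]
\end{theorem}
\begin{proof}
Let $b_0,\dots,b_N\in\R^m$ be orthonormal vectors, to be chosen below, and let $b_{-1}=b_{N+1}=0$. The vectors
\[
g_j=\tfrac12(b_j-b_{j-1},\,b_j+b_{j-1}),\qquad j=0,\dots,N+1,
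\]
are nonzero and mutually orthogonal. With $h=R/\sqrt{N+1}$, define
\[
W=hg_0+\operatorname{span}\{g_1,\dots,g_{N+1}\},\qquad f(x)=\rho M\operatorname{dist}(x,W).
\]
The point $x^*=h\sum_jg_j=(0,h\sum_jb_j)$ lies in $W$, has norm $R$, and satisfies $\Phi(x^*)=0$. So $(x^*,0)$ is a saddle point. The projection onto $W$ is
\[
P_Wa=hg_0+\sum_{j=1}^{N+1}\frac{g_j^Ta}{\norm{g_j}^2}\,g_j .
\]
Put $a=y-(M\lambda/r,0)$. The solution of \eqref{oracle} is obtained by moving from $a$ toward $P_Wa$ by the distance $\min\{\rho M/r,\norm{a-P_Wa}\}$. Thus the answer is determined by the query and $P_Wa$.

Let $a^0,\dots,a^{N-1}$ be these points for the successive queries, and let $a^N=\hat x$. Once $a^k$ is known, let $V\subset\R^m$ be spanned by $b_0,\dots,b_{k-1}$ and both blocks of $a^0,\dots,a^k$. Since $\dim V\le3(N+1)$, some coordinate vector $e_{i_k}$ satisfies $\norm{P_Ve_{i_k}}^2\le3(N+1)/m$. Let $b_k$ be the normalization of $e_{i_k}-P_Ve_{i_k}$. Then $b_k\perp V$ and
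\begin{equation}\label{near}
\norm{b_k-e_{i_k}}^2=2-2\sqrt{1-\norm{P_Ve_{i_k}}^2}\le\frac{6(N+1)}m\le\frac{\tau^2}{4(N+1)}.
\end{equation}
This construction gives $g_j^Ta^k=0$ for all $j>k$. Hence $P_Wa^k$ depends only on $a^k$ and $b_0,\dots,b_k$, and all answers agree with the final function $f$. The indices $i_k$ are distinct, by \eqref{near} and orthonormality.

Write $P_W\hat x=\sum_j\beta_jg_j$, where $\beta_0=h$ and $\beta_{N+1}=0$. Its first block is $\xi=\sum_{j=0}^N\alpha_jb_j$ with $\alpha_j=(\beta_j-\beta_{j+1})/2$, and $\sum_j\alpha_j=h/2>0$. Therefore
\[
\norm{\alpha_+}\ge\frac h{2\sqrt{N+1}}=\frac R{2(N+1)},\qquad\sum_j|\alpha_j|\le2\sqrt{N+1}\,\norm{\alpha_+}.
\]
By \eqref{near}, $\norm{\xi-\sum_j\alpha_je_{i_j}}\le\tau\norm{\alpha_+}$, so $\norm{\xi_+}\ge(1-\tau)\norm{\alpha_+}$. Finally, with $\hat\xi$ the first block of $\hat x$,
\[
\Err(\hat x)=\rho M\big(\norm{\hat x-P_W\hat x}+\norm{\hat\xi_+}\big)\ge\rho M\norm{\xi_+}\ge(1-\tau)\frac{MR\rho}{2(N+1)}.\qedhere
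\]
\end{proof}

\begin{corollary}\label{cor}
Fix $M,R,\rho>0$ and $L\ge0$. Let $V_N$ be the infimum, over deterministic methods with $N$ subproblems, of the worst value of $\Err$ on problems \eqref{P} of any dimensions that satisfy \eqref{class}. Then, for all $N\ge1$,
\[
\frac{MR\rho}{2(N+1)}\le V_N\le\frac{MR\rho}{\sqrt2N},\qquad\text{and}\qquad\lim_{N\to\infty}NV_N=\frac{MR\rho}2 .
\]
\end{corollary}
\begin{proof}
The problems in Theorem~\ref{low} satisfy \eqref{class} for every $L\ge0$, and $\tau$ is arbitrary. The upper bound is Theorem~\ref{pc}. The limit follows from the lower bound and \eqref{half}, in which $\delta$ may tend to zero as $N\to\infty$.
\end{proof}

\section{Conclusion}\label{sec6}

The full benefit of relaxation extends, asymptotically, from linear to nonlinear convex constraints. A constant indefinite matrix replaces the decreasing sequence of proximal matrices. The error caused by negative multipliers telescopes, and a closed-form rule lets the mean relaxation factor tend to two. For Lipschitz Jacobians, the resulting leading term $MR\rho/(2N)$ is optimal among deterministic, dimension-free guarantees in the Euclidean norm, and it does not depend on the curvature. Two questions remain open. We do not know the true order of the relative remainder, for which our bound $O(N^{-1/6})$ decays slowly. Also, when the Jacobians have no common modulus of continuity, our results place the optimal constant between $1/2$ and $1/\sqrt2$ without determining it.

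\end{document}
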